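# Positive Feedback and the Approximability of Learning Signed Regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gat-Viks, Tanay and Shamir learn the regulation function of one variable in a discrete network from partially observed steady states, and give a 1/2-approximation for the maximization form of this problem. Their function is an arbitrary table. We ask what can be guaranteed when it must respect the known roles of its regulators as activators and repressors.

The answer depends on where the positive feedback cycles lie. Let the variables have a fixed number $k$ of states, and suppose the discrepancy matrix is given; it is computable in polynomial time for feedback sets of bounded size. We find an optimal function in polynomial time if there is no positive cycle. We achieve ratio $1/\sqrt k$ if all positive cycles pass through the learned variable, with ratios $1$ for $k=2$ and $2/3$ for $k=3$. In general, the best constant function achieves $1/k$.

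We prove that beating $1/k$ by any constant is NP-hard, even when some sign-consistent function fits all the data. Using the Unique Games Theorem, we show that one positive cycle already forces the ratio $1/k$. We also show that, when all positive cycles pass through the learned variable, our ratio is optimal for $k=3$ and every perfect square $k$, unless P = NP.

## 1 Introduction

The direction of a regulatory effect is often known long before its logic. A transcription factor may be an established activator of a gene, while the way it combines with other factors is unknown. A procedure that refines a model from experiments should preserve such knowledge.

Gat-Viks, Tanay and Shamir [8] formalized model refinement as the *function optimization problem*. All regulation functions of a network are given except that of one variable $v$. Each experiment observes some of the variables and is compared with the steady state that matches it best. They proved the problem NP-hard and gave a greedy 1/2-approximation for its maximization form. That form maximizes a monotone submodular function over a partition matroid, so later work raises the ratio to $1-1/e$ [4]. Neither algorithm uses signs. For instance, both regulators of the lysine enzymes studied in [8] are known activators, yet nothing prevents the learned table from treating one as a repressor. Here we study the cost of enforcing the signs.

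When the inputs of a function are observed, fitting a monotone function is tractable [2, 19]. Boros, Ibaraki and Makino [2] also treat Boolean examples with missing bits, and prove one such variant NP-hard. Our examples resemble the bags of multiple-instance learning [6]: an experiment offers several possible input-output pairs, and the function needs to match only one. These pairs are generated by the feedback in the network. Monotone Boolean models have been revised against steady states by exact search [9], and the influence of cycle signs on the number of steady states is well studied [1, 3, 18]. We know of no earlier approximation thresholds for the signed learning problem.

Our results are for the maximization form, with $k\ge2$ fixed and the discrepancy matrix of [8] given.

| Class of models | Ratio achieved | NP-hard ratio, for every $\varepsilon>0$ |
|---|---|---|
| No positive cycle | $1$ | |
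| All positive cycles pass through $v$, $k=2$ | $1$ | |
| All positive cycles pass through $v$, $k=3$ | $2/3$ | $2/3+\varepsilon$ † |
| All positive cycles pass through $v$, $k\ge4$ | $1/\sqrt k$ | $1/\lfloor\sqrt k\rfloor+\varepsilon$ † |
| Exactly one positive cycle | $1/k$ | $1/k+\varepsilon$ † |
| At most $r\ge2$ steady states per experiment | $1/\min(k,r)$ | $1/\min(k,r)+\varepsilon$ † |
| Arbitrary | $1/k$ | $1/k+\varepsilon$, even if a perfect fit exists |

The entries marked † use the Unique Games Theorem, from a recent preprint [14]. The last row uses only classical results [15, 17]. We point out two consequences.

- Prior knowledge makes approximation harder. For $k\ge3$, the 1/2 guarantee of [8] cannot be retained unless P = NP. In the worst case, no efficient algorithm beats the ratio obtained by ignoring all the regulators.
- The position of the positive feedback matters. Any number of positive cycles through $v$ costs at most a factor $\sqrt k$, while a single one that avoids $v$ can cost a factor $k$.

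Section 2 defines the problem, and Section 3 relates positive cycles to the discrepancy matrix. Section 4 gives the algorithms. Section 5 derives the hardness results from two propositions on antichains, which are proved in the appendices.

## 2 The model

We follow [8]. A *model* $M$ has variables with states in $S=\{0,\dots,k-1\}$. Variables with no regulators are *stimulators*. Every other variable $u$ has a *regulation function* $f_u$, given as a table. The *model graph* has an arc from each regulator to its regulatee. A state $s$ *agrees* with the model on $u$ if $s(u)$ equals $f_u$ applied to the states of the regulators of $u$. A *mode* is a state that agrees on all non-stimulators.

A *condition* fixes the stimulators and reports the states of some variables. As in Section 5 of [8], we take conditions to be unperturbed. The *discrepancy* of a state is its sum of squared differences from the reported values. The discrepancy $D(M,e)$ of the model in condition $e$ is the least discrepancy of a mode with the given stimulation. If there is no such mode, it is a positive constant $K$, at least as large as any discrepancy.

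Fix a variable $v$ with $d$ regulators, and conditions $e^1,e^2,\dots$. Let $M(g,v)$ be the model with $f_v$ replaced by $g:S^d\to S$. The *score* of $g$ is
$$c(g)=\sum_i\bigl(K-D(M(g,v),e^i)\bigr).$$

A *relaxed mode* satisfies all the requirements of a mode except possibly agreement on $v$. The discrepancy matrix $W^v$ has a column for each condition and a row for each pair $(\bar x,x)\in S^d\times S$. An entry is the least discrepancy of a relaxed mode that gives $\bar x$ to the regulators and $x$ to $v$, or $K$ if there is none. Call $K$ minus this entry the *profit* $w_i(\bar x,x)$. By Lemma 5 of [8],
$$c(g)=\sum_i\max_{\bar x}w_i(\bar x,g(\bar x)).\tag{1}$$
By Lemma 4 of [8], the matrix can be computed in time $k^{|F|}$ times a polynomial, for any feedback set $F$ containing $v$.

In a *signed model*, each arc is positive or negative. Each function is nondecreasing in its positive regulators and nonincreasing in its negative ones. We also allow non-monotone arcs into variables other than $v$, and these count as carrying both signs. A cycle is *positive* if its arcs carry signs whose product is positive.

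Order $S^d$ coordinatewise, reversing the order on the repressors of $v$. A function $g$ is *sign-consistent* if it preserves this order. Constant functions are sign-consistent.

**Problem 1. The signed function optimization problem.** *Given a signed model, conditions, a variable $v$ and the matrix $W^v$, find a sign-consistent $g$ of maximum score.*

We write OPT for this maximum. The *multistability* of an instance is the largest number of modes of $M(g,v)$ in one condition, over all sign-consistent $g$.

## 3 Positive cycles and modes

We need a form of Thomas's rule that multiple steady states require positive feedback [1, 18]. We include the standard argument.

**Claim 1.** *(a) If there is no positive cycle, the multistability is at most 1.*

*(b) If every positive cycle passes through $v$, then for each condition and each $x\in S$, at most one row $(\bar x,x)$ has positive profit.*

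**Proof:** Suppose that two distinct states $s,s'$ have the same stimulation, and that both agree with a signed model on every variable where they differ. For such a variable $u$, let $\sigma(u)$ be the sign of $s(u)-s'(u)$. Change the regulators of $u$ from $s'$ to $s$ one at a time. The change of some regulator $u'$ moves $f_u$ in direction $\sigma(u)$, so the arc $(u',u)$ carries the sign $\sigma(u')\sigma(u)$. Following these arcs backwards closes a positive cycle among the variables where $s$ and $s'$ differ.

For (a), apply this to two modes. For (b), apply it to two relaxed modes with the same state of $v$. ■

## 4 Learning signed regulation functions

We replace the score by a lower bound that can be maximized exactly. The tool is the usual reduction from closure problems to minimum cut [16].

**Lemma 2.** *Given rational functions $\phi_{\bar x}$ on $S$, points $\bar a_j,\bar b_j\in S^d$ and rationals $\beta_j\ge0$, one can maximize*
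$$\sum_{\bar x}\phi_{\bar x}(g(\bar x))-\sum_j\beta_j\,\mathbf 1[g(\bar a_j)\ge1\text{ and }g(\bar b_j)\le k-2]$$
*over sign-consistent $g$ in polynomial time.*

**Proof:** Introduce bits $z_{\bar x,t}=\mathbf 1[g(\bar x)\ge t]$ for $1\le t<k$. They describe a sign-consistent function exactly when $z_{\bar x,t+1}\le z_{\bar x,t}$, and $z_{\bar x,t}\le z_{\bar y,t}$ whenever $\bar x\le\bar y$. Let a bit be 1 when it lies on the source side of a cut. Each constraint becomes an arc of infinite capacity. The first sum is affine in the bits, so it is represented by arcs from the source and to the sink. The $j$-th penalty is an arc of capacity $\beta_j$ from $z_{\bar a_j,1}$ to $z_{\bar b_j,k-1}$. ■

We next split the columns into sets of rows. Let $0<\lambda_1<\lambda_2<\cdots$ be the distinct positive profits in a column, and put $\lambda_0=0$. For each $j$, the rows of profit at least $\lambda_j$ form a *clause* $C$ of weight $w_C=\lambda_j-\lambda_{j-1}$. Let $n_C(g)$ be the number of rows of $C$ of the form $(\bar x,g(\bar x))$. We say that $g$ *meets* $C$ if $n_C(g)\ge1$. By (1), $c(g)$ is the total weight of the clauses that $g$ meets.

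**Signed Learning Algorithm**

- For each clause $C$, compute $r_C=\max_g n_C(g)$ over sign-consistent $g$.
- Compute a sign-consistent $\hat g$ maximizing $\ell(g)=\sum_C w_C\,n_C(g)/r_C$.
- Return the best of $\hat g$ and the $k$ constant functions.

Some constant function meets each clause, so $r_C\ge1$. The first two steps take polynomial time by Lemma 2.

**Theorem 3.** *Given $W^v$, the algorithm returns in polynomial time a sign-consistent function whose score is at least:*

*(a) $\mathrm{OPT}/k$, always;*

*(b) $\mathrm{OPT}/r$ if the multistability is at most $r$, and hence $\mathrm{OPT}$ if there is no positive cycle;*

*(c) $\mathrm{OPT}/\sqrt k$ if every positive cycle passes through $v$.*

**Proof:** Let $g^*$ be optimal, and let $\mathcal C$ be the set of clauses that it meets. Since $n_C(g)\le r_C$, we have $\ell(g)\le c(g)$ for every sign-consistent $g$. Hence
$$c(\hat g)\ge\ell(\hat g)\ge\ell(g^*)\ge\sum_{C\in\mathcal C}\frac{w_C}{r_C}.\tag{2}$$
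Let $b_C$ be the number of distinct states of $v$ among the rows of $C$. Exactly $b_C$ constant functions meet $C$. The best constant $g_0$ therefore satisfies
$$c(g_0)\ge\frac1k\sum_{C\in\mathcal C}w_Cb_C.\tag{3}$$

Part (a) follows from (3). The rows counted by $n_C(g)$ come from distinct modes of $M(g,v)$ in one condition. Thus $r_C\le r$, and (b) follows from (2) and Claim 1(a).

In case (c), Claim 1(b) gives $b_C=|C|\ge r_C$. Multiplying (2) and (3) and applying Cauchy–Schwarz, we get $c(\hat g)\,c(g_0)\ge\mathrm{OPT}^2/k$. ■

The two extreme states can be handled together without loss. This improves (c) for Boolean models and for the three-state models used in [8].

**Proposition 4.** *Suppose that $W^v$ is given and every positive cycle passes through $v$. In polynomial time one can find an optimal sign-consistent function if $k=2$, and a 2/3-approximation if $k=3$.*

**Proof:** Let $\eta_C(g)$ indicate that $g$ passes through a row of $C$ with state $0$ or $k-1$. By Claim 1(b), $C$ has at most one row of each state. If it has both rows $(\bar a,0)$ and $(\bar b,k-1)$, then
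$$\eta_C(g)=1-\mathbf 1[g(\bar a)\ge1\text{ and }g(\bar b)\le k-2].$$
Otherwise $\eta_C$ depends on at most one entry of $g$. For $k=2$ we have $c=\sum_Cw_C\eta_C$, and Lemma 2 applies.

For $k=3$, give a clause with no row of state 1 the term $w_C\eta_C(g)$. Give a clause with a row $(\bar x,1)$ the term $w_C(\eta_C(g)+\mathbf 1[g(\bar x)=1])/2$. The sum of these terms is at most $c(g)$, and Lemma 2 maximizes it.

Let $X$ and $Y$ be the total weights of the clauses of these two kinds that $g^*$ meets. The maximizer scores at least $X+Y/2$, and the constant 1 scores at least $Y$. The better of the two scores at least $\frac23(X+Y/2)+\frac13Y=\frac23\mathrm{OPT}$. ■

## 5 Hardness of learning

### 5.1 Covering by an antichain

A sign-consistent function cannot give a higher output at a lower input. We will build instances in which lower inputs always demand higher outputs. The demands that can be met together then form an antichain.

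**Problem 2. The Antichain Cover Problem.** *We are given a poset $(P,\prec)$ partitioned into blocks. Each block has a level in $\{0,\dots,m-1\}$, and $a\prec b$ implies that $a$ has a higher level than $b$. We are also given a list of tests, each consisting of one block of every level. The value of an antichain is the average, over the tests, of the number of blocks of the test that it meets. The goal is to maximize the value.*

A whole level is an antichain of value 1. The next two propositions say that it is hard to do better. Throughout, *bounded* means bounded by a constant depending only on $m$ and $\varepsilon$. In both propositions, the blocks have bounded size and each element has boundedly many elements above it.

**Proposition 5.** *For every $m\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish instances with an antichain of value $m$ from instances in which every antichain has value at most $1+\varepsilon$.*

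**Proposition 6** (using the Unique Games Theorem). *For every $m\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish instances with an antichain of value at least $m-\varepsilon$ from instances in which every antichain has value at most $1+\varepsilon$, even when every block has exactly $m$ elements.*

The proofs are in Appendices 1 and 2. Their main obstacle is transitivity. With two levels, any bipartite graph of conflicts is a poset. With more levels, conflicts compose through the middle levels, and the intended solution must survive all these compositions.

### 5.2 From posets to models

The table of $g$ must have polynomial size, so we can afford only logarithmically many regulators. Superimposed codes [10] give a suitable encoding.

**Lemma 7.** *Suppose that $|\{b:b\succeq a\}|\le\Delta$ for all $a\in P$, where $\Delta$ is a constant. In polynomial time one can find $\psi:P\to\{0,1\}^d$, with $d=O(\log|P|)$, such that $a\preceq b$ if and only if $\psi(a)\le\psi(b)$.*

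**Proof:** Put $n=\lceil\log_2|P|\rceil$ and $q=4^\Delta$. Greedily choose words in $[q]^n$ that pairwise agree in fewer than $n/\Delta$ positions. Each choice excludes at most $2^nq^{n-n/\Delta}=q^n/2^n$ words, so we obtain a word for each $a\in P$. View it as an $n$-element set $C_a\subseteq[n]\times[q]$. No $C_a$ lies in the union of $\Delta$ others.

Let $Z_a=\bigcup_{b\succeq a}C_b$. Then $a\preceq b$ if and only if $Z_b\subseteq Z_a$. Take $\psi(a)$ to be the indicator of the complement of $Z_a$. ■

**Lemma 8.** *Let $P$ be as in Lemma 7. Let $B_1,\dots,B_N$ be nonempty subsets of bounded size, called bags. Let $\tau:P\to S$ satisfy $\tau(a)>\tau(b)$ whenever $a\prec b$. In polynomial time one can build an instance of Problem 1, with $N$ conditions and a bounded feedback set, in which $\mathrm{OPT}/K$ is the largest number of bags met by an antichain. Moreover:*

*(a) If the bags have at most $r$ elements, where $2\le r\le k$, the instance can be chosen with exactly one positive cycle and multistability at most $r$.*

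*(b) If $\tau$ is injective on each bag, it can be chosen so that every positive cycle passes through $v$.*

**Proof:** Any function $h$ from an antichain of $S^n$ to $S$ extends to a nondecreasing function, namely
$$\bar y\mapsto\max\{h(\bar x):\bar x\le\bar y\},\qquad\max\emptyset=0.\tag{4}$$
The model has four parts.

*Stimulators.* In condition $i$, a set of $O(\log N)$ stimulators holds the binary expansion of $i$ and its complement. These vectors form an antichain.

*Selector.* An $r$-state *switch* consists of two variables $p,p'$ with
$$f_p=\max(0,r-1-p'),\qquad f_{p'}=\max(0,r-1-p).$$
It is a positive cycle, and its steady states $(j,r-1-j)$, for $0\le j<r$, form an antichain. In general the selector is a bounded number of two-state switches. In case (a) it is one $r$-state switch. For each $i$, let each steady state of the selector *select* an element of $B_i$, so that every element is selected by some state.

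In case (b) we instead put $f_p=v$ and $f_{p'}=k-1-v$. The state $(x,k-1-x)$ selects the element $a\in B_i$ with $\tau(a)=x$ if there is one, and an arbitrary element of $B_i$ otherwise.

*Regulators.* When $a$ is selected, the $d$ regulators of $v$ take the value $\psi(a)$, and a further variable $t$ takes the value $\tau(a)$. The relevant joint states of the stimulators and the selector form an antichain. By (4), all these functions can be taken nondecreasing. All regulators of $v$ are activators.

*Detectors.* Two variables $u^+,u^-$ have the functions
$$f_{u^+}=\mathbf 1[v>t\text{ and }u^+=0],\qquad f_{u^-}=\mathbf 1[v<t\text{ and }u^-=0].$$
These are monotone in each argument, and their self-loops are negative. Both can be steady only if $v=t$, and then both are 0. Each condition reports just $u^+=u^-=0$.

For a sign-consistent $g$, let $A_g=\{a:g(\psi(a))=\tau(a)\}$. Condition $i$ has a mode exactly when $B_i$ meets $A_g$, and every mode has discrepancy 0. So $c(g)/K$ is the number of bags that $A_g$ meets.

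The set $A_g$ is an antichain, since $a\prec b$ implies both $g(\psi(a))\le g(\psi(b))$ and $\tau(a)>\tau(b)$. Conversely, by Lemma 7 and (4), every antichain is contained in some $A_g$. This gives the value of OPT.

The detectors, $v$ and one variable of each switch form a feedback set. All tables have polynomial size, so $W^v$ is computable in polynomial time. In case (a), the switch is the only positive cycle, and its state determines the mode. In case (b), the only cycles that avoid $v$ are the two negative self-loops. ■

The construction does not depend on conditions that lack modes. If we drop the detectors' self-loops, a condition still has discrepancy zero exactly when its bag meets $A_g$. The gaps below therefore also hold for the number of perfectly explained conditions in these simpler models.

### 5.3 The thresholds

**Theorem 9.** *For every $k\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish the following cases for an instance with $N$ conditions and a feedback set of size bounded in terms of $k$ and $\varepsilon$:*

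- *some sign-consistent function has discrepancy zero in every condition, so $\mathrm{OPT}=KN$;*
- *$\mathrm{OPT}\le(1/k+\varepsilon)KN$.*

**Proof:** Use Proposition 5 with $m=k$. List the $k$ blocks of each test as bags, let $\tau$ be the level, and apply Lemma 8. ■

**Theorem 10** (using the Unique Games Theorem). *For every $\varepsilon>0$, it is NP-hard to approximate Problem 1 within:*

*(a) $1/r+\varepsilon$, for $2\le r\le k$, on instances with exactly one positive cycle and multistability at most $r$;*

*(b) $1/\lfloor\sqrt k\rfloor+\varepsilon$, for $k\ge4$, when every positive cycle passes through $v$;*

*(c) $2/3+\varepsilon$, for $k=3$, when every positive cycle passes through $v$.*

*The instances have feedback sets of size at most four.*

**Proof:** Use Proposition 6 with a small error $\varepsilon'$. Number the elements of each block by $j=0,\dots,m-1$.

For (a), take $m=r$, list the blocks of each test as bags, and let $\tau$ be the level. Lemma 8(a) gives the gap $(1+\varepsilon')/(m-\varepsilon')$.

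For (b), take $m=\lfloor\sqrt k\rfloor$ and the same bags. Give element $j$ of a level-$x$ block the target $\tau=mx+j$. This lies in $S$, is injective on each bag, and is larger on higher levels. Lemma 8(b) gives the same gap.

For (c), take $m=2$. Give element $j$ of a level-0 block the target $j$, and give every level-1 element the target 2. Each test contributes four bags: two copies of its level-0 block, and the two singletons of its level-1 block. An antichain of value at least $2-\varepsilon'$ meets on average at least $3(1-\varepsilon')$ bags per test. One of value at most $1+\varepsilon'$ meets at most $2(1+\varepsilon')$. Now apply Lemma 8(b). ■

## 6 Discussion

Thomas's rule says that several steady states require positive feedback. For sign-consistent learning it has a quantitative counterpart. Once the discrepancy matrix is known, negative feedback alone costs nothing, positive feedback through the learned variable costs about $\sqrt k$, and positive feedback elsewhere can cost $k$.

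These are worst-case statements. The hard instances have logarithmically many regulators, with large constants, and we have not run the algorithms on biological data. For large feedback sets, computing the matrix remains a separate obstacle.

Two questions remain when all positive cycles pass through $v$. For non-square $k\ge5$, we place the threshold only between $1/\sqrt k$ and $1/\lfloor\sqrt k\rfloor$. Also, our hard instances have cycles of both signs through $v$, and a better ratio may be possible when all of these cycles are positive.

## 7 Appendix 1: Antichains that meet every block

### 7.1 Threads and windows

Both reductions use the layering of Dinur, Guruswami, Khot and Regev [7]. Let $H_1,\dots,H_{m-1}$ be bipartite multigraphs with bounded left degrees. A *thread* consists of one edge from each. Its level-$x$ *window* $\omega_x$ lists the left ends of its first $x$ edges and the right ends of the others. We use four facts.

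**(W1)** Suppose that two threads share their level-$x$ window. Take edges $1,\dots,x$ from the first and the others from the second. The new thread has the windows of the first at levels at most $x$, and those of the second at levels at least $x$.

**(W2)** Given $\omega_y$, there are boundedly many choices for edges $1,\dots,y$, and each choice determines the windows of all lower levels.

**(W3)** Let $x<y$, and fix all edges except the $y$-th. Then $\omega_y$ depends only on the left end of that edge, and $\omega_x$ only on its right end.

**(W4)** If any two of $m$ events occur together with probability at most $p$, the expected number that occur is at most $1+m^2p/2$. This follows from $n\le1+\binom n2$.

### 7.2 Proof of Proposition 5

There is an $\varepsilon_0>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic [15]. Orient the edges of such a graph. Identify a proper coloring of an edge with the permutation $a\in\mathrm{Sym}_3$ for which $a(1),a(2)$ are the colors of its two ends.

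In the $n$-fold *coloring game*, the left player receives a uniform tuple $e$ of $n$ edges and answers $a\in\mathrm{Sym}_3^n$. A uniform $s\in\{1,2\}^n$ picks one end of each edge. The right player receives only the tuple $z=e[s]$ of these vertices, and answers $\alpha\in[3]^n$. They win if $\alpha$ equals $a[s]=(a_i(s_i))_i$. In the negative case the one-fold game has value at most $1-\varepsilon_0/2$. By parallel repetition [17], the $n$-fold game then has value at most $\theta^n$, for a constant $\theta<1$.

**Construction.** Assume $\varepsilon<1$ and put $\delta=\varepsilon/m^2$. Define groups
$$\Gamma_0=\mathbb Z_2,\qquad\Gamma_j=\Gamma_{j-1}\times\mathrm{Sym}_3^{n_j}\times\mathbb Z_2,$$
where $n_j$ is chosen after $\Gamma_{j-1}$ so that
$$J_j\,\theta^{n_j}\le\delta,\qquad J_j=|\Gamma_{j-1}|\ln(|\Gamma_{j-1}|/\delta).$$
For $c\in\Gamma_j$, let $c^\sharp$ be $c$ with its last bit flipped.

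The edges of $H_j$ are the triples $(e,s,h)$, where $e,s$ are as in the $n_j$-fold game and $h:[3]^{n_j}\to\Gamma_{j-1}$ is any function. The left end is $e$, and the right end is $(e[s],h)$. The edge defines a surjection
$$p_j:\Gamma_j\to\Gamma_{j-1},\qquad p_j(u,a,b)=h(a[s])\,u.$$
Thus each game masks all the answers of lower levels, in the spirit of Chan's direct sums [5]. Note that $p_j(c^\sharp)=p_j(c)$.

The block of a level-$x$ window $\omega_x$ is $\{\omega_x\}\times\Gamma_x$. Each thread gives one test, consisting of the blocks of its windows. For $x<y$, put $(\omega_y,c)\prec(\omega_x,c')$ if some thread has these two windows and satisfies
$$p_{x+1}\circ\cdots\circ p_y(c)=(c')^\sharp.$$
This relation is transitive: join the two witnessing threads by (W1), and use $p_x((c')^\sharp)=p_x(c')$. By (W2), each element has boundedly many elements above it. The blocks have bounded size, and the instance has polynomial size.

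**Colorable graphs.** Let $\chi$ be a proper coloring. For a thread with edges $(e_j,s_j,h_j)$, put $z_j=e_j[s_j]$. Define $\chi_0=0$ and $\chi_j=(\chi_{j-1},\chi(e_j),0)\in\Gamma_j$. Set $c_{m-1}=\chi_{m-1}$ and $c_{j-1}=p_j(c_j)$.

We claim that $c_x=T_x\chi_x$, where $T_x\in\Gamma_x$ depends only on the pairs $(z_j,h_j)$ with $j>x$. For $x=m-1$, take the identity. If $T_x=(T',\sigma,b)$, then
$$c_{x-1}=h_x\bigl((\sigma\chi(e_x))[s_x]\bigr)\,T'\chi_{x-1}=h_x\bigl(\sigma(\chi(z_x))\bigr)\,T'\chi_{x-1},$$
where $\sigma$ acts coordinatewise on the colors of $z_x$. This proves the claim by downward induction.

Hence $c_x$ depends only on $\omega_x$, and the pairs $(\omega_x,c_x)$ pick one element from each block. Along any thread, $c_y$ projects to $c_x$, which differs from $c_x^\sharp$. These elements therefore form an antichain of value $m$.

**Graphs far from colorable.** Take an antichain. Call a window *occupied* if the antichain meets its block, and choose one element $(\omega,c(\omega))$ of the antichain for each occupied $\omega$. Fix $x<y$ and all edges of a thread except the $y$-th, $(e,s,h)$, which is uniform. By (W3), we may speak of $e$ and of $(z,h)$ as occupied. We show that both are occupied with probability at most $2\delta$.

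Write $\Gamma=\Gamma_{y-1}$. The map $p_{x+1}\circ\cdots\circ p_{y-1}:\Gamma\to\Gamma_x$ is a fixed surjection, the identity if $x=y-1$. For each occupied $(z,h)$, choose a preimage $f(z,h)$ of $c(\omega_x)^\sharp$. Let $\mu_z$ be the fraction of functions $h$ for which $(z,h)$ is occupied. Let $L_z$ be the set of $\alpha\in[3]^{n_y}$ for which some $u_\alpha\in\Gamma$ satisfies
$$h(\alpha)u_\alpha\ne f(z,h)\quad\text{for every occupied }(z,h).$$
Suppose that $e$ is occupied, with chosen element $(u,a,b)$. The antichain property gives $a[s]\in L_{e[s]}$ for every $s$, with witness $u$.

Fix one witness for each $\alpha\in L_z$. For uniform $h$, the elements $h(\alpha)u_\alpha$, for $\alpha\in L_z$, are independent and uniform in $\Gamma$. Whenever $(z,h)$ is occupied, they all miss a common element. Therefore
$$\mu_z\le|\Gamma|\,(1-1/|\Gamma|)^{|L_z|},$$
and so $\mu_z\ge\delta$ implies $|L_z|\le J_y$.

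Let the left player answer $a$ when $e$ is occupied, and let the right player answer a random member of $L_z$ when it is nonempty. They win with probability at least $\Pr[e\text{ occupied},\ \mu_z\ge\delta]/J_y$. This is at most $\theta^{n_y}$. Since $h$ is independent of $(e,s)$,
$$\Pr[\text{both occupied}]=\mathbb E\bigl[\mathbf 1[e\text{ occupied}]\,\mu_z\bigr]\le\delta+J_y\theta^{n_y}\le2\delta.$$
Average over the fixed edges and apply (W4). The value is at most $1+m^2\delta=1+\varepsilon$. ■

## 8 Appendix 2: Blocks of size $m$

A *unique game* is a bipartite graph with a permutation of a label set $[R]$ on each edge. A labeling satisfies an edge if its permutation takes the left label to the right label. The *value* is the largest fraction of edges that a labeling satisfies. The Unique Games Theorem [14, Theorem 1.1] states that for every $\eta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

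Our reduction is a layered relative of those in [11, 12]. We first put the game in a form due to Khot and Regev [11].

**Lemma 11.** *For every $\gamma>0$ there are $R,D$ for which it is NP-hard to distinguish the following cases, for unique games with all left degrees $D$ and parallel edges allowed. Either some labeling satisfies all the edges at each of a $1-\gamma$ fraction of the left vertices, or the value is at most $\gamma$.*

**Proof:** Start with a game with $N$ edges and error $\eta$. For each left vertex $u$ of degree $d_u\ge1$, repeat its edges cyclically to form a list of length $N$. Each edge occurs at most $2N/d_u$ times.

Create a new left vertex for each choice of an edge and $D$ positions in the list of its left end. Give it copies of the edges $e_1,\dots,e_D$ at these positions. For a uniform new vertex, $e_j$ equals any given edge with probability at most $2/N$. In the positive case, at most a $2D\eta$ fraction of the new vertices therefore have an unsatisfied edge.

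In the negative case, take a labeling of the new game of value $\beta$. Let $\lambda(e)$ be the left label that satisfies $e$, given the right labels. Labeling each old $u$ by the most frequent $\lambda(e)$ among its edges shows that $\Pr[\lambda(e_1)=\lambda(e_2)]\le2\eta$. Any two satisfied edges at a new vertex have equal $\lambda$. By convexity, $\beta^2\le1/D+2\eta$. Choose $D$ large and then $\eta$ small. ■

Fix an integer $Q>m$ and put $\delta=1/Q$. Let $\Omega=\{0,\dots,m-1\}$. For a level $x$, let $\mu_x$ be the distribution on $\Omega$ that gives mass $(1-\delta)/m$ to every element, an additional $\delta x/m$ to $0$, and an additional $\delta(1-x/m)$ to $m-1$.

**Lemma 12.** *There is a constant $J=J(m,Q)\ge1$ with the following property. For any finite $\Lambda$, one can assign to each level $x$ and each $X\subseteq\Omega^\Lambda$ a list $L_x(X)\subseteq\Lambda$ of size at most $J$, so that the following holds.*

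*Let $x<y$, let $\pi$ be a permutation of $\Lambda$, and suppose that $\mu_x^\Lambda(X)\ge\delta$ and $\mu_y^\Lambda(Y)\ge\delta$. If no $\Phi\in Y$ and $\Phi'\in X$ satisfy $\Phi\le\Phi'\circ\pi$ pointwise, then $\pi(L_y(Y))$ meets $L_x(X)$.*

**Proof:** Put $p=\delta(y-x)/m$, so that $0<p<(1-\delta)/m$. For $i<m-1$, give mass $p$ to $(i,i+1)$ and mass $\mu_y(i)-p$ to $(i,i)$. Give mass $\mu_y(m-1)$ to $(m-1,m-1)$. This is a coupling $\nu$ of $\mu_y$ and $\mu_x$ in which the first coordinate never exceeds the second. Its support is a connected bipartite graph, so its maximal correlation $\rho$ is less than 1 [13, Section 2].

We use Theorem 1.14 and Proposition 1.15 of Mossel [13]. They give $\beta,\tau>0$, depending only on $\nu$ and $\delta$, with the following property. If $f,f':\Omega^\Lambda\to[0,1]$ have means at least $\delta$ under the respective marginals, and no coordinate has influence above $\tau$ on both, then $\mathbb E_{\nu^\Lambda}[ff']\ge\beta$. We take $\rho,\beta,\tau$ to be valid for all pairs of levels.

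Let $T$ be the operator that resamples each coordinate from the relevant marginal with probability $\kappa$. Efron–Stein components on different sets of coordinates are uncorrelated, and components on the same set of size $j$ have correlation at most $\rho^j$ [13, Section 2]. Hence
$$\bigl|\mathbb E[ff']-\mathbb E[Tf\,Tf']\bigr|\le\sup_j\rho^j\bigl(1-(1-\kappa)^{2j}\bigr),$$
which is less than $\beta$ for a small constant $\kappa$. The influences of $Tf$ sum to at most $\sup_j j(1-\kappa)^{2j}\le1/\kappa$.

Let $L_x(X)$ be the set of coordinates with influence above $\tau$ on $T\mathbf 1_X$, under $\mu_x$. It has size at most $J=\lceil1/(\kappa\tau)\rceil$. The definition commutes with permutations of the coordinates, so we may take $\pi$ to be the identity. The hypothesis gives $\mathbb E[\mathbf 1_Y\mathbf 1_X]=0$. Thus $\mathbb E[T\mathbf 1_Y\,T\mathbf 1_X]<\beta$, and the two lists intersect. ■

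**Proof of Proposition 6:** Choose $Q>m$ so that $m^2\delta\le\varepsilon/2$, and then $\gamma$ so that $m^2J^2\gamma\le\varepsilon/2$. Let every $H_j$ be the game of Lemma 11. A window has $m-1$ vertices, so its labelings form the set $\Lambda=[R]^{m-1}$. For $x<y$, a thread defines a permutation $\pi_{y,x}$ of $\Lambda$, which applies its edge permutations in coordinates $x+1,\dots,y$.

A *seed* is a function $\xi:\Lambda\to\{0,\dots,Qm-1\}$. There is one block for each window $\omega_x$ and each seed. Its element number $j\in\Omega$ carries the function
$$\Phi(\lambda)=\begin{cases}0&\text{if }\xi(\lambda)<x,\\ m-1&\text{if }x\le\xi(\lambda)<m,\\ (\xi(\lambda)+j)\bmod m&\text{if }\xi(\lambda)\ge m.\end{cases}$$
For fixed $j$ and a uniform seed, $\Phi$ has distribution $\mu_x^\Lambda$. Each pair of a thread and a seed gives one test.

Let $x<y$. An element with window $\omega_y$ and function $\Phi$ lies below one with window $\omega_x$ and function $\Phi'$ if some thread has these windows and $\Phi\le\Phi'\circ\pi_{y,x}$. The relation is transitive by (W1). By (W2), each element has boundedly many elements above it.

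In the positive case, fix the promised labeling. Call a window *good* if all edges at each of its left vertices are satisfied. Let $\lambda(\omega)\in\Lambda$ list the labels of $\omega$. At each level $x$, take the elements whose window $\omega_x$ is good and whose function satisfies $\Phi(\lambda(\omega_x))=x$.

If $\omega_y$ is good, every thread through it takes $\lambda(\omega_y)$ to $\lambda(\omega_x)$. A relation between chosen elements of levels $y>x$ would thus give $y\le x$, so they form an antichain. A block is met whenever its window is good and $\xi(\lambda(\omega_x))\ge m$. The value is therefore at least $m(1-m\gamma-\delta)\ge m-\varepsilon$.

In the negative case, take any antichain. Let $X(\omega)$ be the set of functions carried by its elements with window $\omega$. Call $\omega_x$ *heavy* if $\mu_x^\Lambda(X(\omega_x))\ge\delta$. For a window that is not heavy, the block of a uniform seed is met with probability at most $m\delta$. Such windows contribute at most $m^2\delta$ to the value.

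Fix $x<y$ and all edges of a thread except the $y$-th. By (W3), we may label each left vertex of $H_y$ by the $y$-th coordinate of a random member of $L_y(X(\omega_y))$. Label each right vertex in the same way from $L_x(X(\omega_x))$, and use an arbitrary label when a list is empty. By Lemma 12, an edge whose two windows are heavy is satisfied with probability at least $1/J^2$. Both windows are therefore heavy with probability at most $J^2\gamma$.

By (W4), the value is at most $m^2\delta+1+m^2J^2\gamma/2\le1+\varepsilon$. ■
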